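# Annotations Save No Pairs: The Sample Complexity of Weakly-Supervised Disentanglement on a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairs of images that share some factors of variation identify those factors, even when nobody records which ones are shared. We ask how many pairs this takes, and how many an annotation of the shared factors would save. We study the model behind the standard benchmarks: $N$ images indexed by a grid of discrete factors, with an arbitrary generator. The number of factors is fixed, and each takes polynomially many values. First, we locate the number of annotated pairs that determines the factors, to within $O(N)$ of an explicit threshold of order $N\log N$. Second, we show that annotations save no pairs at all. With high probability, a polynomial-time algorithm that sees no annotations recovers every factor of every image at the very pair at which the annotated data first determine them. Third, we find a transition when about half of the factors change. For sparser changes, recovery occurs as soon as all but one of the images have been seen. Finally, we show that a single binary factor can make annotations worth an arbitrarily large multiple of the sample size.

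## 1. Introduction

Locatello et al. (2020) proposed to learn disentangled representations from pairs of observations in which an unknown subset of the factors is resampled. They proved identifiability for continuous factors, a smooth generator and unlimited data. Their experiments use finitely many pairs from a finite grid of discrete factors. There they observed that sparse changes are easier to learn from, and that knowing which factor changed can improve the result.

Their theorem does not address either observation. It treats every number of changed factors alike, and with unlimited data annotations are redundant. Both effects could reflect the information in a finite sample, or they could reflect the training method.

In this paper, we determine that information. We assume nothing about the appearance of the images, so the data are a random graph whose vertices are images and whose edges are pairs. Our contributions are:

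- We give a sharp threshold for the number of pairs needed to recover all factors. It holds for unequal numbers of values and for every sharing distribution that separates the factors.
- We prove that an efficient learner without annotations succeeds at the same random sample size as an unrestricted learner with annotations. It knows neither the number of factors, nor their ranges, nor how many change.
- We compute the effect of sparsity, and show that the result fails without an assumption on the ranges of the factors.

## 2. Related work

Group-based methods use annotations of what is shared (Bouchacourt et al., 2018; Hosoya, 2019; Shu et al., 2020). Identifiability from pairs has since been extended to other mechanisms and to causal latent variables (von Kügelgen et al., 2021; Ahuja et al., 2022; Brehmer et al., 2022). These results do not give sample-size thresholds for an unrestricted generator. The finite-sample guarantees of Lee et al. (2026) concern a linear decoder observed in several environments.

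The closest work recovers coordinates from a random subgraph of the Boolean hypercube. Kapralov et al. (2026) recover almost all vertices in exponential time. For the distance-$k$ hypercube they also obtain exact recovery, at a sufficiently large multiple of a logarithmic degree. Buhai et al. (2026) achieve the first guarantee in polynomial time. Those papers have binary factors and growing dimension, so neither their results nor ours contain the other. We obtain exact recovery in polynomial time with the sharp constant, the window and the hitting time. To our knowledge, these were not known for recovering a hidden grid.

Sharp exact-recovery thresholds are known for block models with a fixed number of overlapping communities (Abbe & Sandon, 2015). In our model every image has its own membership profile. Federico et al. (2015) found the connectivity threshold of random subgraphs of Hamming graphs, which can be strictly below our threshold.

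We borrow several ideas. Recovering most vertices first and the rest locally is standard for block models (Abbe & Sandon, 2015). Chin et al. (2025) count long walks to find many communities. Swapping two vertices is a familiar obstruction to reconstruction (Mossel & Ross, 2015), and union bounds over cycles are standard for planted matchings (Moharrami et al., 2021).

## 3. Generative model

**Pairs on a grid.** Let $d\ge2$, $\mathcal Z=[q_1]\times\dots\times[q_d]$ and $N=|\mathcal Z|$. For $A\subseteq[d]$ write $N_A=\prod_{i\in A}q_i$. The generator $g^\star:\mathcal Z\to\mathcal X$ is an unknown bijection onto a known set of images.

To generate a pair, draw $z$ uniformly and, independently, a set $S\subsetneq[d]$ from a distribution $p$. Obtain $z'$ by keeping $z_S$ and resampling the other coordinates uniformly. The pair is $(x_1,x_2)=(g^\star(z),g^\star(z'))$ and its *annotation* is $S$. Pairs are independent. We allow $S=\emptyset$, which models mismatched pairs.

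**Assumptions.** We fix $d$, $p$ and $\alpha>0$, let $N\to\infty$, and assume:

- **(A1)** $P(i\in S,\ j\notin S)>0$ for all $i\ne j$.
- **(A2)** $q_i\ge N^\alpha$ for all $i$.

Assumption (A1) follows from the condition on $p$ in Theorem 1 of Locatello et al. (2020). It is necessary: if it fails for $(i,j)$, replacing $z_i$ by $z_i+z_j \bmod q_i$ preserves every annotated constraint.

**Disentangled labelings.** A *labeling* is a bijection $r$ from $\mathcal X$ to a grid. It is *disentangled* if $r\circ g^\star$ only permutes the factors and renames their values.

**The annotated benchmark.** A labeling $r:\mathcal X\to\mathcal Z$ is *consistent* if $r(x_1)_S=r(x_2)_S$ for every observed annotated pair. All consistent labelings have the same likelihood, and all others have likelihood zero. Define
$$\tau=\min\{m:\text{every labeling consistent with the first $m$ annotated pairs is disentangled}\}.$$
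Before $\tau$, even a learner who knows $p$, the $q_i$ and all annotations faces a tie between the truth and an entangled labeling.

## 4. Identifiability and algorithm

Let $\pi(A)=P(S\cap A\neq\emptyset)$ and
$$m^\star=\frac N4\,\max_{\emptyset\ne A\subseteq[d]}\frac{\log(NN_A)}{\pi(A)} .$$
Logarithms are natural, and "w.h.p." means with probability tending to one.

**Theorem 1.** *Assume (A1) and (A2).*

1. *We have $\tau=m^\star+O_P(N)$. If $(m^\star-m)/N\to\infty$ and $g^\star$ is a uniformly random bijection, every estimator based on $m$ annotated pairs is disentangled with probability $o(1)$.*
2. *The algorithm of Section 4.1 receives only $\mathcal X$ and the unannotated pairs, and uses $O(N^6)$ arithmetic operations. W.h.p. its output is disentangled for every $m\ge\tau$ simultaneously.*

**Discussion.** The formula has a simple explanation. Two images that differ only in the factors $A$ can be swapped if neither occurs in a pair sharing a factor of $A$. There are about $NN_A/2$ candidates, and each survives $m$ pairs with probability about $e^{-4m\pi(A)/N}$. Thus $m^\star$ is where the last swap disappears.

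The content of the theorem is that nothing else is harder. No larger rearrangement survives longer, and hiding the annotations creates no further ambiguity at or after $\tau$. The proof is in Appendix A.

### 4.1 An adaptive algorithm

The algorithm first finds the sets of images with a common factor value, up to a few poorly observed images. It then places those images by solving an assignment problem. Its parameters depend only on $N$:
$$T=\lceil\log\log N\rceil,\quad t=\lceil \log N/\sqrt T\rceil,\quad \Gamma=T^t,\quad h=\lceil\log T\rceil,\quad s_1=\lfloor\log^2N\rfloor .$$
Note that $\Gamma^h=N^{o(1)}$.

**Building the graph.** Give the pairs, in order, the arrival times of a Poisson process of rate $N/2$. Let $G_s$ be the multigraph of pairs that arrive by time $s$, without loops. Take $s$ to be the last arrival time or $s_1$, whichever is smaller, and put $\Delta=\lfloor s\rfloor$. Let $\hat K$ be the adjacency matrix of $G_\Delta$ divided by $\Delta$, and let $H=(I+\hat K)^t$.

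The *core* of a vertex set is its largest subset that induces minimum degree greater than $T$ in $G_\Delta$. We write $M[U]$ for a principal submatrix, and $J_U$ for the $U\times U$ matrix with all entries $1/|U|$.

**Proposing.** For each image $u$ and each power of two $\nu\le N$, let
$$W_\nu(u)=\{v:H(u,v)\ge1/(\Gamma\nu)\}.$$
Repeat $N$ times: draw $u_1,\dots,u_h$ independently and uniformly from $W_\nu(u)$, and propose the core of $\bigcap_jW_\nu(u_j)$.

**Testing.** Accept a nonempty proposal $U$ if

- **(T1)** $|U|\le N/\Gamma$;
- **(T2)** $H(u,v)\ge 1/(\Gamma|U|)$ for all $u,v\in U$;
- **(T3)** $\hat K[U]\preceq(\theta_U-1/T)I+(2/T)J_U$, where $\theta_U=\langle 1_U,\hat K1_U\rangle/|U|$.

The inclusion-maximal accepted sets are the *classes*.

**Aligning.** An image is *placed* if no other image lies in more classes. Group two classes together if there are two placed images whose lists of classes differ only by exchanging one for the other. The groups are the estimated factors, and their classes are the values. This defines a grid and a cell for each placed image.

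**Matching.** Assign the unplaced images bijectively to the vacant cells. Maximize the total number of equal coordinates along the edges of $G_s$ from unplaced to placed images. This is a linear assignment problem.

If a step is undefined, return any labeling. There are $O(N^2\log N)$ proposals, each costing $O(N^3)$ operations, which gives the stated running time. When comparing different $m$, we keep the arrival times and the random choices for each $\Delta$ fixed.

## 5. Consequences

### 5.1 Do sparser changes need fewer pairs?

Consider the sampling scheme of Locatello et al. (2020). A fixed or random number $k\in\{1,\dots,d-1\}$ of factors is resampled, and the resampled set is uniform given $k$. Let $\bar k=\mathbb Ek$.

**Corollary 2.** *Under this scheme, with $q_1=\dots=q_d$,*
$$m^\star=\frac{N\log N}{2}\,\max\Big\{1,\ \frac{d+1}{2(d-\bar k)}\Big\}.$$
*If $\bar k<(d-1)/2$, then w.h.p. $\tau$ is exactly the first $m$ at which at most one image has not occurred in a pair of distinct images.*

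Relative to $k=1$ with $d\ge3$, drawing $k$ uniformly costs a factor $1+1/d$. Sharing only one factor costs a factor $(d+1)/2$.

**Summary.** Sparsity has no effect on the threshold until about half of the factors change. Beyond that point, the threshold is inversely proportional to the mean number of shared factors.

### 5.2 When do annotations help?

Under (A2), a resampled factor rarely repeats its value. A factor with few values often does, and an annotation separates these accidents from real sharing.

**Proposition 3.** *Let $(q_1,q_2,q_3)=(2,q,q)$ with $q\to\infty$. Fix $0<\varepsilon\le1/2$ and let*
$$p(\{2\})=p(\{3\})=(1-\varepsilon)/2,\qquad p(\{1,2\})=p(\{1,3\})=\varepsilon/2 .$$
*Then $\tau\le 2N\log N/\varepsilon$ w.h.p. For large $N$, every estimator using at most $N\log N/(30\varepsilon^2)$ unannotated pairs fails with probability above $1/2$ for some $g^\star$.*

**Summary.** Assumption (A2) cannot simply be dropped. One rarely shared binary factor makes the value of annotations arbitrarily large.

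### 5.3 What does success on a grid benchmark show?

Our algorithm uses images only to test whether two of them are identical. Above $m^\star$, perfect disentanglement of a grid therefore requires no visual generalization.

For illustration, Shapes3D has ranges $(10,10,10,8,4,15)$. The formula gives $m^\star\approx3.1\cdot10^6$ for $k=1$ and $m^\star\approx1.1\cdot10^7$ for $k=5$. The training schedule of Locatello et al. (2020) has 300,000 batches of size 64, or about $1.9\cdot10^7$ draws. These ranges are too small for an asymptotic theorem to apply, so this comparison is only suggestive.

**Summary.** A benchmark meant to test inductive biases should use a pair budget well below $m^\star$, or evaluate on unseen images.

## 6. Conclusion

We determined how many pairs disentangle a grid with large factor ranges, and showed that annotations do not change this number. The algorithm establishes polynomial-time feasibility and is not tuned for practice. The sharp unannotated threshold for bounded ranges remains open, and by Proposition 3 it must have a different form.

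## References

- Abbe, E. and Sandon, C. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.
- Ahuja, K., Hartford, J., and Bengio, Y. Weakly supervised representation learning with sparse perturbations. arXiv:2206.01101, 2022.
- Bandeira, A. S. and van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44(4):2479–2506, 2016.
- Bouchacourt, D., Tomioka, R., and Nowozin, S. Multi-level variational autoencoder. *AAAI*, 2018.
- Brehmer, J., de Haan, P., Lippe, P., and Cohen, T. Weakly supervised causal representation learning. arXiv:2203.16437, 2022.
- Buhai, R.-D., Mazzali, D., and Wrzos-Kaminska, W. Efficient recovery of latent coordinate structure from sparse observations of the hypercube. arXiv:2610.11741, 2026.
- Chin, B., Mossel, E., Sohn, Y., and Wein, A. S. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047, 2025.
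- Federico, L., van der Hofstad, R., and Hulshof, T. Connectivity threshold for random subgraphs of the Hamming graph. arXiv:1504.05350, 2015.
- Hosoya, H. Group-based learning of disentangled representations with generalizability for novel contents. *IJCAI*, 2019.
- Kapralov, M., Trevisan, L., and Wrzos-Kaminska, W. Recovering communities in structured random graphs. arXiv:2601.16910, 2026.
- Lee, I., Jin, T., and Aragam, B. Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.
- Locatello, F., Poole, B., Rätsch, G., Schölkopf, B., Bachem, O., and Tschannen, M. Weakly-supervised disentanglement without compromises. *ICML*, 2020.
- Moharrami, M., Moore, C., and Xu, J. The planted matching problem: phase transitions and exact results. *Annals of Applied Probability*, 2021.
- Mossel, E. and Ross, N. Shotgun assembly of labeled graphs. arXiv:1504.07682, 2015.
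- Shu, R., Chen, Y., Kumar, A., Ermon, S., and Poole, B. Weakly supervised disentanglement with guarantees. *ICLR*, 2020.
- von Kügelgen, J. et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.

## A. Proof of Theorem 1

Identify $\mathcal X$ with $\mathcal Z$ through $g^\star$. Throughout, $N$ is large and constants may depend on $d,p,\alpha$. We write "w.o.p." when the failure probability is smaller than every power of $1/N$. Such events allow union bounds over polynomially many choices.

An *$S$-cylinder* is a set on which $z_S$ is fixed and the other coordinates are free. A *level set* of factor $i$ is an $\{i\}$-cylinder. A *line* is a cylinder with one free coordinate. Every $S$-cylinder with $S\ne[d]$ is a disjoint union of lines.

Let $E_S$ be the orthogonal projection that averages over $S$-cylinders. Then $E_SE_{S'}=E_{S\cap S'}$. Let $\mathcal F$ be the support of $p$, let $p_{\min}$ be its least positive mass, and put $K=\sum_Sp(S)E_S$. For a matrix $M$, write $M(u,U)=\sum_{v\in U}M(u,v)$. By (A2),
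$$K(u,v)\le N^{-\alpha}\ \text{ for all }u,v,\qquad K(u,L)\le N^{-\alpha}\ \text{ for every level set }L\not\ni u. \tag{1}$$

An *$S$-edge* is an edge with annotation $S$. It *shares $i$* if $i\in S$. The number of $S$-edges between distinct $u,v$ in $G_s$ is Poisson with mean $s\,p(S)E_S(u,v)$. These processes are independent over $S$ and $\{u,v\}$.

Put $s^\star=2m^\star/N$ and $s_0=\lfloor s^\star\rfloor-T$. Then $\log N\le s^\star=O(\log N)$, and
$$e^{-s^\star\pi(A)}\le(NN_A)^{-1/2}\qquad(\emptyset\ne A\subseteq[d]), \tag{2}$$
with equality for some $A$.

The proof has six steps:

1. We record typical properties of the graph.
2. We show that walks mix within a level set and rarely reach it from far away.
3. We show that the classes are the cores of the level sets.
4. We control all rearrangements of the remaining vertices.
5. We locate $\tau$.
6. We show that the matching succeeds from $\tau$ onward.

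### Step 1: Typical properties

Fix an integer $\Delta\in[s_0,s_1]$ and write $G=G_\Delta$. Let $\hat E_S$ be the adjacency matrix of the $S$-edges divided by $\Delta p(S)$. A vertex is *regular* if it has at least $\Delta p(S)/2$ $S$-edges for each $S\in\mathcal F$. Put $R=\lfloor\alpha\log N/(4\log\Delta)\rfloor$.

**Lemma 4.** *For a constant $c>0$, w.o.p. the following hold.*

*(a) All degrees are below $T\Delta$, and $\|\hat E_S-E_S\|=O(\Delta^{-1/3})$ for $S\in\mathcal F$.*

*(b) At most an $N^{-c}$ fraction of each line is irregular. Each vertex has at most $T$ edges to irregular vertices.*

*(c) If $L$ is a level set and $1\le\operatorname{dist}(v,L)\le R$, then $v$ has at most $T$ edges to vertices $w$ with $\operatorname{dist}(w,L)\le\operatorname{dist}(v,L)$.*

*Proof.* (a) The degree bound is a Poisson tail bound. For the norm we use Bandeira & van Handel (2016, Corollary 3.12 and Remark 3.13). Let $X$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $B$. If the variances in each row sum to at most $\sigma^2$, then for a universal $C$,
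$$P(\|X\|\ge C\sigma+y)\le Ne^{-y^2/(CB^2)} .$$
Apply this to the edge multiplicities, truncated at $T$ and centered, with $B=T$, $\sigma^2=\Delta$ and $y=\Delta^{2/3}$. By (1), truncation changes no entry w.o.p. Truncation and the omission of loops change the mean matrix by $o(1)$ in norm.

For (b) and (c) we use the following observation. Suppose that a set $X\not\ni v$ is determined by $G-v$, and that w.o.p. it has density at most $N^{-c}$ in every $S$-cylinder through $v$, for $S\in\mathcal F$. Given $G-v$, the number of edges from $v$ to $X$ is then Poisson with mean at most $\Delta N^{-c}$. So it is at most $T$ w.o.p.

(b) Fix $v$ and let $X$ be the set of vertices that are irregular in $G-v$. It contains every irregular vertex of $G$ other than $v$. Take any $T$ vertices other than $v$, and count only their edges to vertices outside this set and different from $v$. These counts are independent, and each $S$-count is Poisson with mean $(1-o(1))\Delta p(S)$. Since $\Delta\ge\frac12\log N$, all $T$ vertices lie in $X$ with probability at most $N^{-2cT}$, for some constant $0<c<\alpha/5$.

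For a line $\Lambda$, Markov's inequality for the $T$-th factorial moment now gives
$$P\big(|X\cap\Lambda|\ge N^{-c}|\Lambda|-1\big)\le(2N^{-c})^T .$$
This proves the first claim, and the observation gives the second.

(c) Put $D=T\Delta$. Under (a), a ball of radius $R$ has at most $D^R=N^{\alpha/4+o(1)}$ vertices. Fix a line $\Lambda\not\subseteq L$, so that $|\Lambda\cap L|\le1$. Run breadth-first search from $\Lambda$ to depth $R$, processing at most $|\Lambda|D^R$ vertices. Under (a), this cap does not affect the search.

Call a vertex of $L$ an *entry* if it is discovered from a vertex outside $L$. By (1), the number of entries is dominated by a Poisson variable with mean
$$\mu=|\Lambda|D^R\Delta N^{-\alpha}\ge N^{\alpha/5}.$$
Hence it is at most $2\mu$ w.o.p.

Suppose that $x\in\Lambda$ is within distance $R$ of $y\in L$. The search-tree path to $y$ contains an entry or starts in $\Lambda\cap L$. So $x$ is within distance $2R$ of one of at most $2\mu+1$ vertices. The number of such $x$ is at most $(2\mu+1)D^{2R}\le N^{-\alpha/5}|\Lambda|$.

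Now fix $v\notin L$, and let $X$ be the set of vertices within distance $R$ of $L$ in $G-v$. Every $S$-cylinder through $v$ splits into lines not contained in $L$, so the observation applies to $X$. If $w\ne v$ and $\operatorname{dist}(w,L)\le\operatorname{dist}(v,L)\le R$, then a shortest path from $w$ to $L$ avoids $v$. Thus $w\in X$. ∎

From now on, assume these properties for all integers $\Delta\in[s_0,s_1]$. In particular, $\|\hat K-K\|=o(1/T)$.

### Step 2: Walks and level sets

Let $L$ be a level set of factor $i$. Write $L^{\rm reg}$ for its regular vertices and $L^\circ$ for its core. By Lemma 4(b), each vertex of $L^{\rm reg}$ has at least $\Delta p(S)/3$ $S$-edges into $L^{\rm reg}$, for every $S\in\mathcal F$ containing $i$. Hence $L^{\rm reg}\subseteq L^\circ$, and both sets have size at least $(1-N^{-c})|L|$.

**Lemma 5.**

*(a) Any two vertices of $L^{\rm reg}$ are joined by a path of edges sharing $i$. Moreover, $H(u,v)\ge2/(\Gamma|L|)$ for all $u,v\in L^\circ$.*

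*(b) If $\operatorname{dist}(v,L)>R$, then $H(v,L)\le N^{-\alpha/5}$.*

*(c) A set that equals its core and lies within distance $R$ of $L$ is contained in $L^\circ$.*

*Proof.* (a) Let $S_1,\dots,S_\kappa$ be the members of $\mathcal F$ containing $i$. By (A1) their intersection is $\{i\}$, so $E_{S_1}[L]\cdots E_{S_\kappa}[L]=J_L$. Put
$$Q=\hat E_{S_1}[L]\cdots\hat E_{S_\kappa}[L],\qquad M=QQ^\top .$$
Then $\|M-J_L\|=O(\Delta^{-1/3})$. So $M$ has a top eigenvalue $\mu\in[1/2,2]$ with a nonnegative unit eigenvector $\phi$, and its other eigenvalues lie in $[0,\Delta^{-1/4}]$. For $n=\lceil12\log N/\log\Delta\rceil$ this gives
$$\|M^n-\mu^n\phi\phi^\top\|\le N^{-3}.$$

Entrywise, $\hat E_{S_j}1_{L^{\rm reg}}\ge\frac13 1_{L^{\rm reg}}$. For $u\in L^{\rm reg}$ we therefore have
$$3^{-2\kappa n}\le M^n(u,L^{\rm reg})\le\mu^n\phi(u)\sqrt{|L|}+N^{-2}.$$
Since $n=o(\log N)$, it follows that $\phi(u)\ge e^{-O(n)}/\sqrt{|L|}$. Consequently $M^n(u,v)\ge e^{-O(n)}/|L|>0$ for $u,v\in L^{\rm reg}$, which proves the first claim.

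Every vertex of $L^\circ$ has a neighbor in $L^{\rm reg}$, by Lemma 4(b). Also $\hat K\ge p_{\min}\hat E_S$ entrywise, and $n=O(\log N/T)=o(t)$. For $u,v\in L^\circ$ we obtain
$$H(u,v)\ge\hat K^{2\kappa n+2}(u,v)\ge\frac{e^{-O(n)}}{\Delta^2|L|}\ge\frac2{\Gamma|L|}.$$

(b) Put $\psi(v)=(T/\Delta)^{\min\{\operatorname{dist}(v,L),R\}}$. By Lemma 4(c), at most $T$ edges at $v$ lead to a larger value of $\psi$, and that value is $\psi(v)\Delta/T$. With the degree bound, this gives $\hat K\psi\le(T+1)\psi$. Hence $H1_L\le H\psi\le(T+2)^t\psi$. Finally, $(T+2)^t(T/\Delta)^R=N^{-\alpha/4+o(1)}$.

(c) If the set is not contained in $L$, take its vertex farthest from $L$. By Lemma 4(c), this vertex has at most $T$ edges inside the set, a contradiction. So the set lies in $L$, and hence in $L^\circ$. ∎

### Step 3: The classes are the sets $L^\circ$

**Each $L^\circ$ is proposed.** Take $u\in L^\circ$ and the power of two with $|L|\le\nu<2|L|$. By Lemma 5(a), $L^\circ\subseteq W_\nu(w)$ for every $w\in L^\circ$. The row sums of $H$ are at most $(1+T)^t\le\Gamma^2$, so $|W_\nu(u)|\le\Gamma^3\nu$. Thus all of $u_1,\dots,u_h$ lie in $L^\circ$ with probability at least $(3\Gamma^3)^{-h}=N^{-o(1)}$.

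Condition on this event. By Lemma 5(b) and the symmetry of $H$, a vertex at distance greater than $R$ from $L$ belongs to $W_\nu(u_j)$ with probability at most $3\Gamma N^{-\alpha/5}$, independently over $j$. Since $h\to\infty$, with probability $1-o(1)$ the intersection contains no such vertex. Its core is then $L^\circ$, by Lemma 5(c). W.o.p. this happens in one of the $N$ repetitions.

**Each $L^\circ$ is accepted.** Tests (T1) and (T2) follow from (A2) and Lemma 5(a). For (T3), put $\lambda=\pi(\{i\})$. The terms of $K[L]$ with $i\notin S$ have total norm at most $N^{-\alpha}$. The matrices $E_S[L]$ with $i\in S$ are commuting projections that fix $1_L$ and have product $J_L$. Hence
$$\lambda J_L\preceq\sum_{S\ni i}p(S)E_S[L]\preceq(\lambda-p_{\min})I+p_{\min}J_L\preceq(\lambda-2/T)I+(2/T)J_L .$$
Restrict to $U=L^\circ$, and use $J_L[U]\preceq J_U$ and $\|\hat K-K\|=o(1/T)$. We get $\theta_U\ge\lambda-o(1/T)$ and
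$$\hat K[U]\preceq(\lambda-2/T+o(1/T))I+(2/T)J_U ,$$
which imply (T3).

**Each accepted set lies in some $L^\circ$.** For every nonempty $U$ and $n\ge1$,
$$\|K[U]\|^n\le\frac{|U|}N+d\,\max_L\|K[U\cap L]\|^n, \tag{3}$$
where $L$ ranges over the level sets meeting $U$.

To prove (3), take a nonnegative top unit eigenvector $\phi$ of $K[U]$, and expand $\langle\phi,K[U]^n\phi\rangle$ over sequences $(S_1,\dots,S_n)$. If $\bigcap_jS_j=\emptyset$, then $E_{S_1}[U]\cdots E_{S_n}[U]\le E_\emptyset[U]$ entrywise. These sequences contribute at most $|U|/N$ in total. The sequences whose sets all contain $i$ sum to a matrix that is block diagonal along the level sets of $i$. Its blocks are entrywise at most $K[U\cap L]^n$. Summing over $i$ gives (3).

Now let $U$ be accepted and take $n=T^2$. We have $\Gamma^{-1/n}=o(1/T)$ and $d^{1/n}=1+o(1/T)$. By (T1) and (3), some $L$ satisfies
$$\|K[U\cap L]\|\ge\|K[U]\|-o(1/T)\ge\theta_U-o(1/T).$$
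On the other hand, restricting (T3) to $U\cap L$ gives
$$\|K[U\cap L]\|\le\theta_U-\frac1T+\frac2T\,\frac{|U\cap L|}{|U|}+o(1/T).$$
Hence $|U\cap L|\ge|U|/3$. By (T2), every $u\in U$ has $H(u,L)\ge1/(3\Gamma)>N^{-\alpha/5}$. Lemma 5(b) and (c) now give $U\subseteq L^\circ$.

Two distinct level sets overlap in at most an $N^{-\alpha}$ fraction of either, so no $L^\circ$ contains another. The classes are therefore exactly the sets $L^\circ$.

**Alignment is correct.** Regular vertices lie in $d$ classes, and no vertex lies in more. So a placed image lies in one class of each factor, and only classes of the same factor are grouped. Conversely, take two level sets of one factor. More than half of each is regular, so they contain regular vertices that differ only in that factor. Their classes are therefore grouped.

We may thus identify the estimated grid with $\mathcal Z$ so that every placed image is in its true cell.

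### Step 4: Rearranging the weak vertices

Call a vertex *weak* if, for some $i$, it has at most $2T$ edges sharing $i$ in $G_{s_0}$. Let $\mathcal W$ be the set of weak vertices.

For any integer $\Delta\in[s_0,s_1]$, a vertex outside $\mathcal W$ has more than $T$ edges to regular vertices in each of its level sets. It is therefore placed. Weak vertices are irregular at time $s_0$. So $\mathcal W$ is *thin*, meaning that it has density at most $N^{-c}$ in each line.

**W.h.p. no edge of $G_{s_1}$ joins two weak vertices.** Fix $u\ne v$ and ignore the edges between them. The remaining edges at $u$, the remaining edges at $v$ and the ignored edges are independent. By (2), each of $u,v$ is weak with respect to its remaining edges with probability at most
$$\sum_i(1+s_0)^{2T}e^{-s_0\pi(\{i\})+o(1)}\le N^{-(1+\alpha)/2+o(1)} .$$
The expected number of edges inside $\mathcal W$ is thus at most $Ns_1N^{-1-\alpha+o(1)}=o(1)$. Assume from now on that there are none.

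**Cycles.** A *cycle* is a cyclic sequence of distinct vertices $u_1,\dots,u_\ell$ with $\ell\ge2$. Its $j$-th step moves $u_j$ to the cell $u_{j+1}$. Let $A_j$ be the set of coordinates in which these two differ. The step is *full* if $A_j=[d]$, and $f$ denotes the number of full steps.

An $S$-edge from $u_j$ to a vertex $w$ outside the cycle is

- *broken* if $S\cap A_j\ne\emptyset$;
- *lucky* if $w_i=(u_{j+1})_i$ for some $i\in A_j$.

Let $a(s)$ count the broken edges of $G_s$, and let $b$ count the lucky edges of $G_{s_1}$. For a cycle in $\mathcal W$, every edge at its vertices leaves the cycle.

For a fixed cycle with a thin vertex set and $s_0\le s\le s_1$, both counts are Poisson. Thinness and (1) give
$$\mathbb E\,a(s)\ge\sum_j\big(s\pi(A_j)-o(1)\big),\qquad \mathbb E\,b\le\ell\, d\,s_1N^{-\alpha}. \tag{4}$$
All $o(1)$ terms here and below are uniform over such cycles.

Fix $A_1,\dots,A_\ell$, with union $A$. A cycle is determined by its coordinates outside $A$ and by the new values introduced at each step. So the number $Z$ of cycles with these sets is at most $(N/N_A)\prod_jN_{A_j}$. By (2),
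$$Z\prod_je^{-s^\star\pi(A_j)}\le\frac N{N_A}\prod_j\Big(\frac{N_{A_j}}N\Big)^{1/2}\le N^{-\alpha(\ell-f-2)_+/2}. \tag{5}$$
For the last inequality, two factors of the product absorb $N/N_A$. Each remaining step contributes at most $1$, and at most $N^{-\alpha/2}$ if it is not full.

**Lemma 6.** *Let $\omega\to\infty$ with $\omega\le T$. W.h.p.:*

*(a) no cycle in $\mathcal W$ has $a(s^\star+\omega)=0$;*

*(b) no cycle in $\mathcal W$ has both $b\ge1$ and $a(s_0)\le db$.*

*Proof.* (a) Use (4), (5) and $\pi(A_j)\ge p_{\min}$. The expected number of thin cycles with $a(s^\star+\omega)=0$ is at most
$$\sum_{\ell\ge2}\big(2^de^{-\omega p_{\min}+o(1)}\big)^\ell=o(1).$$

(b) Call such a cycle *bad*. Call a step *idle* if it is full, breaks no edge of $G_{s_0}$ and has no lucky edge. The vertex moved by an idle step has no edge with $S\ne\emptyset$ in $G_{s_0}$. It therefore breaks no edge of $G_{s_0}$ wherever it is sent.

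Suppose that a bad cycle has two idle steps. Exchanging their targets splits it into two shorter cycles, where we discard any fixed point. The total $a(s_0)$ is unchanged and the total $b$ does not decrease, so one of the parts is bad. A shortest bad cycle thus has at most one idle step. It follows that $f\le1+a(s_0)+b\le(d+2)b$, and so
$$b\ge\beta:=\max\{1,f/(d+2)\}.$$

Now fix a thin cycle, and let $a'$ count the broken edges of $G_{s_0}$ that are not lucky. The variables $a'$ and $b$ are independent and Poisson, and $a'$ obeys the lower bound in (4) with $s=s_0$. Put $y=N^{\alpha/3}$. On the event $\{a'\le db,\ b\ge\beta\}$ we have $y^{2b-a'/d-\beta}\ge1$. Hence
$$P(a'\le db,\ b\ge\beta)\le y^{-\beta}\,\mathbb E\,y^{-a'/d}\;\mathbb E\,y^{2b}\le N^{-\alpha\beta/3}\prod_je^{-s_0\pi(A_j)+o(1)} .$$
We have $s^\star-s_0\le T+1$ and $\ell\le(\ell-f-2)_++(d+4)\beta$. By (5), the union bound over thin cycles is at most
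$$\sum_{\ell\ge2}\Big(2^de^{T+2}N^{-\alpha/(3(d+4))}\Big)^\ell=o(1).\qquad∎$$

### Step 5: Locating $\tau$

Let $s_\tau$ be the arrival time of pair number $\tau$, and let $\omega\to\infty$ with $\omega\le T$.

**Upper bound.** Let $r$ be consistent at a time $s\in[s_0,s_1]$, and let $L$ be a level set of factor $i$. Apply Lemma 5(a) with $\Delta=s_0$. Every vertex of $L\setminus\mathcal W$ has an edge sharing $i$ into $L^{\rm reg}$, so $r_i$ is constant on $L\setminus\mathcal W$.

This set has more than $|L|/2$ elements, while $r_i$ takes each value exactly $|L|$ times. Distinct level sets of $i$ therefore receive distinct values. After renaming values, $r$ fixes every vertex outside $\mathcal W$ and permutes $\mathcal W$. All neighbors of $\mathcal W$ are fixed, so consistency gives
$$a(s)=0\quad\text{for every cycle of }r. \tag{6}$$
By Lemma 6(a), $s_\tau\le s^\star+\omega$ w.h.p.

**Lower bound.** Let $s=s^\star-\omega$, and let $A$ attain equality in (2). Call a vertex *free* if none of its edges in $G_s$ shares a factor of $A$. Put
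$$\rho=e^{-s\pi(A)}=e^{\omega\pi(A)}(NN_A)^{-1/2}.$$
By (1), any $j\le4$ distinct vertices are all free with probability $(1+o(1))\rho^j$.

Let $Y$ count the unordered pairs of free vertices that agree outside $A$. Then $\mathbb EY\sim\frac12e^{2\omega\pi(A)}\to\infty$, and
$$\mathbb EY^2\le(1+o(1))\big((\mathbb EY)^2+NN_A^2\rho^3\big)+\mathbb EY .$$
Since $NN_A^2\rho^3\le e^{3\omega\pi(A)}=o((\mathbb EY)^2)$, Chebyshev's inequality gives $Y\to\infty$ in probability.

Swapping any of these pairs gives a consistent labeling. A nontrivial symmetry of the grid moves more than four cells. So these $Y$ labelings are not disentangled, and no two are related by a symmetry. Hence $s_\tau>s^\star-\omega$ w.h.p.

For uniformly random $g^\star$, the posterior is uniform on the consistent labelings. These form equally large orbits under renaming of values, and there are at least $Y$ orbits. A given output is disentangled for at most $d!$ of the orbits. Every estimator thus succeeds with probability at most $\mathbb E\min\{1,d!/Y\}=o(1)$.

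The number of arrivals by a time $s=O(\log N)$ is $Ns/2+O_P(\sqrt{N\log N})$, and $\omega$ may grow arbitrarily slowly. This proves part 1.

### Step 6: The matching succeeds from $\tau$ onward

W.h.p. $s_0\le s_\tau\le s_1$, and all the events above hold. None of them depends on $m$. For any $m\ge\tau$, the algorithm then uses a time $s\in[s_\tau,s_1]$.

By Steps 3 and 4, its output fixes the placed images and permutes a subset of $\mathcal W$. Every edge at an unplaced image leads to a placed one. The matching score is additive over the cycles of this permutation. By optimality, each cycle scores at least as much as leaving its vertices fixed.

Compare the two choices edge by edge. A broken edge loses at least one equal coordinate. Only a lucky edge can gain any, and it gains at most $d$. So every cycle of the output satisfies
$$a(s_0)\le a(s)\le db .$$
Lemma 6(b) forces $b=0$, and therefore $a(s)=0$.

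The output is thus consistent with all annotations up to time $s$, although the algorithm has seen none of them. Since $s\ge s_\tau$, it is disentangled. This proves part 2. ∎

## B. Proofs for Section 5

**Proof of Corollary 2.** Here $\pi(A)$ depends only on $j=|A|$; call it $\pi_j$. We have $\pi_1=1-\bar k/d$ and $\pi_d=1$. The increments
$$\pi_{j+1}-\pi_j=P(j+1\in S,\ S\cap[j]=\emptyset)$$
are nonincreasing by exchangeability, so $\pi_j$ is concave. For any $C>0$, the concave sequence $C\pi_j-(d+j)$ is nonnegative on $\{1,\dots,d\}$ if it is nonnegative at both ends. Thus $(d+j)/\pi_j$ is maximized at $j=1$ or $j=d$. Substituting $\log(NN_A)=(1+j/d)\log N$ gives the formula.

Now let $\bar k<(d-1)/2$. Then $s^\star=\log N$. The sequence $2d\pi_j-(d+j)$ is concave, positive at $j=1$ and zero at $j=d$, so it is positive for $j<d$. Hence (2) improves by a factor $N^{-\delta}$ for every $A\ne[d]$, with a constant $\delta>0$.

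Consider cycles in $\mathcal W$ that have $a(s_0)=0$ and at least one step that is not full. If such a cycle has two full steps, exchange their targets as in Lemma 6. One of the shorter parts again has both properties. So a shortest one has at most one full step, and at least $\ell/2$ steps that are not full. By (4) and the improved form of (5), the expected number of thin cycles of this last kind is at most
$$\sum_{\ell\ge2}\big(2^de^{T+2}N^{-\delta/2}\big)^\ell=o(1).$$

By (6), w.h.p. every labeling that is consistent at a time $s\in[s_0,s_1]$ makes only full steps, after renaming values. Since $S\ne\emptyset$ always, it moves only isolated vertices of $G_s$. Conversely, any two isolated vertices can be swapped. As $s_0<s_\tau\le s_1$ w.h.p., $s_\tau$ is the first time at which at most one vertex is isolated. ∎

**Proof of Proposition 3.** Take $s=3\log N/\varepsilon$. W.h.p. fewer than $2N\log N/\varepsilon$ pairs have arrived by then.

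On each of the $4q$ lines in directions 2 and 3, the edges that share both fixed coordinates form an Erdős–Rényi graph. Its edge probability is at least $(3-o(1))\log q/q$, so it is disconnected with probability at most $q^{-2+o(1)}$. W.h.p. all these lines are therefore connected.

A level set of factor 2 or 3 consists of two such lines. The number of edges between them that share this factor is Poisson with mean $\Omega(q\log q)$. So w.h.p. every level set of every factor is connected by edges sharing that factor. Every consistent labeling is then disentangled.

For the lower bound, fix a generator $g_0$. For each of the $N/2$ values of $(z_2,z_3)$, form a new generator by swapping the two images with that value. For large $q$, no labeling is disentangled for two of these generators.

Under $g_0$, the first factor of a pair agrees with probability $(1+\varepsilon)/2$, independently of the other factors. A swap changes this probability to $(1-\varepsilon)/2$ only when exactly one image of the pair is among the two swapped images. That event has probability at most $4/N$. The Kullback–Leibler divergence of one pair from its law under $g_0$ is thus at most
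$$\frac4N\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{12\varepsilon^2}N .$$
By Fano's inequality, the average success probability over the $N/2$ generators is at most
$$\frac{12m\varepsilon^2/N+\log2}{\log(N/2)} .$$
For $m\le N\log N/(30\varepsilon^2)$ this is at most $2/5+o(1)$. ∎
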